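# A short convergence proof for pathwise dual empirical maximisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dual martingale for an optimal stopping problem can be fitted by minimising the largest penalised reward over a sample of paths. Belomestny, Hildebrand and Schoenmakers bounded the distance between the fitted coefficients and those of a surely optimal martingale. We derive their theorem from two evaluations of one identity, followed by Doob's weak maximal inequality. The proof needs no auxiliary optimisation problem and no preliminary uniqueness theory, and it does not use the independence of the paths. Its constant is explicit, and an example shows that it is best possible up to an absolute factor. We also shorten the proof of the accompanying sphere covering estimate and make explicit a condition on the sample size which that estimate requires.

**Keywords:** optimal stopping problem, surely optimal martingale, empirical maximum

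**AMS Subject Classification:** 60G40, 60G42, 65C05.

## 1 Introduction

Let $Z_t$, $t=0,\dots,T$, be a square integrable reward process, adapted to a filtration $\mathcal F_t$ with trivial $\mathcal F_0$. The quantity to be computed is

$$Y^*=\max_\tau \mathbb E[Z_\tau],$$

where $\tau$ runs through the stopping times with values in $\{0,\dots,T\}$. The duality of Rogers [11] and Haugh and Kogan [6], anticipated by Davis and Karatzas [4], states that

$$Y^*=\inf_M\mathbb E\max_{t=0,\dots,T}(Z_t-M_t), \tag{1}$$

the infimum being taken over martingales which start at zero. Following Schoenmakers, Zhang and Huang [12], such a martingale $M^*$ is called *surely optimal* if

$$\max_{t=0,\dots,T}(Z_t-M^*_t)=Y^*\quad\text{a.s.} \tag{2}$$

The Doob martingale of the Snell envelope is an example.

For computations one fixes basis martingales $M^1,M^2,\dots$ starting at zero, retains the vector $\mathbf M_t=(M^1_t,\dots,M^K_t)$, and simulates $N$ independent paths. A superscript $(n)$ will indicate the value of a random quantity on the $n$-th path. Desai, Farias and Moallemi [5] minimise the sample version of (1) over the martingales $\langle\alpha,\mathbf M_t\rangle$, $\alpha\in\mathbb R^K$. The result can be far from satisfying (2), see [12]. The remedies include a variance penalty [1] and randomisation [3]. Belomestny, Hildebrand and Schoenmakers [2] use the sample maximum in place of the sample mean, which gives the problem

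$$\inf_{\alpha\in\mathbb R^K}F(\alpha),\qquad F(\alpha)=\max_{n=1,\dots,N}\ \max_{t=0,\dots,T}\Big(Z^{(n)}_t-\langle\alpha,\mathbf M^{(n)}_t\rangle\Big). \tag{3}$$

Their main result [2, Theorem 3.1] says that the solutions of (3) are close to the coefficients of $M^*$.

The only earlier proof known to us is that in [2, Appendix D]. It first treats a martingale $M^*$ lying in the span of $M^1,\dots,M^K$, by means of a sandwich lemma, a corollary identifying the optimal value, and a uniqueness proposition. It then introduces a second objective, which contains the tail of the expansion of $M^*$, and compares it with $F$ uniformly in $\alpha$. Finally it shows that the second objective grows linearly away from its minimiser, and transfers the conclusion back to $F$.

The purpose of this note is to show that one can work with $F$ alone. We keep from [2] the idea of obtaining linear growth at a time where the maximum in (2) is attained. Applied directly to $F$, it makes the three preparatory results, the second objective and the uniform comparison unnecessary. The general principle that linear growth gives stability is classical in Chebyshev approximation, under the name of strong uniqueness [7]. A related direct argument, based on a ball inside the convex hull of the design vectors, was used for $\ell_\infty$ regression by Yi and Neykov [13, Theorem 2.2].

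The next section states the convergence theorem and the covering estimate which complements it. Section 3 shows that the constant we obtain has the right order. The proofs of the two theorems are in the Appendix, and they use no result of [2].

## 2 Convergence analysis

Let $M^*$ be surely optimal, and let $t_*$ be a random index, not necessarily a stopping time, such that

$$Z_{t_*}-M^*_{t_*}=Y^*\quad\text{a.s.} \tag{4}$$

For $c>0$, and with $\|\cdot\|$ the Euclidean norm, consider the event

$$\mathcal E_{c,K,N}=\Big\{\max_{n=1,\dots,N}\big\langle z,\mathbf M^{(n)}_{t_*^{(n)}}\big\rangle\ge c\|z\|\ \text{ for all } z\in\mathbb R^K\Big\}.$$

We write $\alpha^{K,N}$ for any measurable choice of a minimiser in (3), defined arbitrarily where there is none. The proof of the main theorem is in Appendix B.

**Theorem 2.1** *Let $M^*$ have an expansion $M^*_t=\sum_{k=1}^\infty\alpha^*_kM^k_t$ in $L^2$, and assume that*

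$$\mathbb E\Big|\sum_{k=K+1}^\infty\alpha^*_kM^k_T\Big|^p\le\eta K^{-\rho}\qquad\text{for all }K>K_0, \tag{5}$$

*where $p\ge1$ and $K_0,\eta,\rho>0$. Put $\alpha^{*,K}=(\alpha_1^*,\dots,\alpha_K^*)$. Then for all $K>K_0$, $N\ge1$ and $c,\varepsilon>0$, problem (3) has a minimiser almost surely on $\mathcal E_{c,K,N}$, and*

$$\mathbb P\Big(\big\{\|\alpha^{*,K}-\alpha^{K,N}\|\ge\varepsilon\big\}\cap\mathcal E_{c,K,N}\Big)\le 2^p\eta\,\frac{NK^{-\rho}}{(c\varepsilon)^p}. \tag{6}$$

**Remark 2.2** For $p>1$ this is [2, Theorem 3.1], with an explicit constant. The statement there denotes the constant by $A_p$. Its proof gives $2^p\eta$ times a further constant depending on $p$, likewise for $K>K_0$. The dependence on $\eta$ cannot be avoided, as Section 3 shows.

To bound the probability of $\mathcal E_{c,K,N}$ we use the random sets of [2]. On the unit sphere $\mathsf S^{K-1}$ put

$$S_t=\{z\in\mathsf S^{K-1}:\langle z,\mathbf M_t\rangle\ge c\},\qquad S=\bigcap_{t=1}^TS_t .$$

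Each $S_t$ is a closed spherical cap or is empty. Let $S^\delta_t$ be the concentric cap whose angular radius is smaller by $\delta$. It is taken to be empty if $S_t$ is empty or has radius less than $\delta$. Put $S^\delta=\bigcap_{t=1}^TS_t^\delta$. The next result is proved in Appendix C.

**Theorem 2.3** *Let $K\ge2$, $\pi_0\in(0,1)$ and $\pi_1>0$. Assume that $\mathbb P(z\in S^\delta)\ge\pi_0-\pi_1\delta$ for all $z\in\mathsf S^{K-1}$ and $0<\delta\le\pi/2$, and that*

$$N\ge(K-1)\Big(1+\frac{2(1-\pi_0)}{\pi\pi_1}\Big). \tag{7}$$

*Then*

$$\mathbb P\Big(\bigcup_{n=1}^NS^{(n)}\ne\mathsf S^{K-1}\Big)\le2(1-\pi_0)^{N-K+1}\Big(\frac{\pi\pi_1Ne}{2(K-1)}\Big)^{K-1}. \tag{8}$$

This is the bound of [2, Theorem 3.2], with the prefactor $2\sqrt{2K/\pi}$ reduced to $2$. If $t_*\ge1$ and the sets $S^{(n)}$ cover the sphere, then $\mathcal E_{c,K,N}$ occurs, by homogeneity in $z$. The two theorems therefore give the following.

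**Corollary 2.4** *Assume the hypotheses of Theorems 2.1 and 2.3, and let $t_*\ge1$ almost surely. The probability that (3) has no minimiser, or that $\|\alpha^{*,K}-\alpha^{K,N}\|\ge\varepsilon$, is at most the sum of the right-hand sides of (6) and (8).*

### 2.1 Discussion of conditions

Theorem 2.1 only needs each simulated path to have the correct law. It thus applies to dependent samples too, such as antithetic ones. Independence, condition (7) and the assumption $t_*\ge1$ serve only to estimate $\mathbb P(\mathcal E_{c,K,N})$.

Condition (7) is not listed in [2, Theorem 3.2]. It enters the proof there through a cap estimate for radii at most $\pi/2$, and it cannot simply be dropped. To see this, take $K=N=2$ and $T=1$, and let $\mathbf M_1$ be uniform on the circle of radius $2c$. Then $S$ is a uniformly placed arc of length $2\pi/3$. The hypothesis on $S^\delta$ holds with $\pi_0=s/3$ and $\pi_1=s/\pi$ for every $s\in(0,1]$. Two such arcs never cover the circle, whereas the right-hand side of (8), with either prefactor, tends to zero as $s\to0$.

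## 3 Sharpness example

Fix $p\ge1$, $N\ge3$, $b>0$ and $\gamma\in(0,1)$. Let the pair $(\xi,\zeta)$ take the values

$$(1,-b),\qquad(-\gamma,b),\qquad(-1,0)$$

with probabilities $1/N$, $1/N$ and $(1-\gamma)/N$, and the value $(0,0)$ otherwise. Both coordinates have mean zero. Take $T=1$, $Z_0=0$, $Z_1=\zeta$, and the basis given by $M^1_1=\xi$, $M^2_1=\zeta$ and $M^k=0$ for $k\ge3$. Then $Y^*=0$, the martingale $M^*=M^2$ is surely optimal, and we may take $t_*=1$. Condition (5) holds with $K_0=1/2$, $\eta=2b^p/N$ and any $\rho>0$.

Let $K=1$ and $c=1$, so that $\alpha^{*,1}=0$. The event that each of the three displayed values occurs exactly once in the sample has probability

$$\frac{N(N-1)(N-2)}{N^3}\,(1-\gamma)\Big(1-\frac{3-\gamma}N\Big)^{N-3}\ge\frac{2(1-\gamma)}{9e^3}. \tag{9}$$

On this event both $\xi=1$ and $\xi=-1$ are observed, so $\mathcal E_{1,1,N}$ occurs, and

$$F(\alpha)=\max\{0,\ -b-\alpha,\ b+\gamma\alpha,\ \alpha\}.$$

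The two middle terms have slopes of opposite sign. They meet at $\alpha=-2b/(1+\gamma)$, where they exceed the other two terms. This point is therefore the unique minimiser.

For $\varepsilon=2b/(1+\gamma)$, the left-hand side of (6) is thus at least (9), and the right-hand side equals $2(1+\gamma)^p$. Now take $\gamma$ small and note that $9e^3<200$. It follows that, for every $p\ge1$ and $N\ge3$, Theorem 2.1 becomes false if its bound is divided by $200$. Letting $b\to\infty$ also shows that $2^p\eta$ cannot be replaced by a constant independent of $\eta$.

## References

[1] D. Belomestny. Solving optimal stopping problems via empirical dual optimization. *Ann. Appl. Probab.*, 23(5):1988–2019, 2013.

[2] D. Belomestny, R. Hildebrand, and J. Schoenmakers. Optimal stopping via pathwise dual empirical maximisation. *Appl. Math. Optim.*, 79(3):715–741, 2019. All references are to the version dated August 1, 2017.

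[3] D. Belomestny and J. Schoenmakers. From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533, 2021.

[4] M.H.A. Davis and I. Karatzas. A deterministic approach to optimal stopping. In *Probability, Statistics and Optimisation*, pages 455–466. Wiley, Chichester, 1994.

[5] V.V. Desai, V.F. Farias, and C.C. Moallemi. Pathwise optimization for optimal stopping problems. *Manage. Sci.*, 58(12):2292–2308, 2012.

[6] M. Haugh and L. Kogan. Pricing American options: A duality approach. *Oper. Res.*, 52:258–270, 2004.

[7] A. Kroó and A. Pinkus. Strong uniqueness. arXiv:1001.3070, 2010.

[8] H. Maehara. A threshold for the size of random caps to cover a sphere. *Ann. Inst. Statist. Math.*, 40(4):665–670, 1988.

[9] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, Berlin, 1999.

[10] H.E. Robbins. On the measure of a random set. *Ann. Math. Stat.*, 15(1):70–74, 1944.

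[11] L.C.G. Rogers. Monte Carlo valuation of American options. *Math. Financ.*, 12(3):271–286, 2002.

[12] J. Schoenmakers, J. Zhang, and J. Huang. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM J. Financial Math.*, 4:86–116, 2013.

[13] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30(1), 2024. arXiv:2108.07630.

## A The weak maximal inequality

Doob's inequality [9, Chapter II, §1] states that for a martingale $R$, $p\ge1$ and $x>0$,

$$\mathbb P\Big(\max_{t=0,\dots,T}|R_t|\ge x\Big)\le x^{-p}\,\mathbb E|R_T|^p. \tag{10}$$

We recall the usual proof. Let $B_t\in\mathcal F_t$ be the event that $t$ is the first time with $|R_t|\ge x$. Conditional Jensen gives $x^p\,\mathbb P(B_t)\le\mathbb E[|R_t|^p1_{B_t}]\le\mathbb E[|R_T|^p1_{B_t}]$, and summing over $t$ gives (10).

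## B Proof of Theorem 2.1

Discard the null set on which (2) or (4) fails for one of the $N$ paths, and put

$$R_t=M^*_t-\langle\alpha^{*,K},\mathbf M_t\rangle,\qquad r=\max_{n,t}|R^{(n)}_t|.$$

Then $R$ is a martingale, and $\mathbb E|R_T|^p\le\eta K^{-\rho}$ by (5). For every $\alpha\in\mathbb R^K$,

$$Z_t-\langle\alpha,\mathbf M_t\rangle=(Z_t-M^*_t)+R_t+\langle\alpha^{*,K}-\alpha,\mathbf M_t\rangle. \tag{11}$$

Taking $\alpha=\alpha^{*,K}$ in (11) and using (2) gives

$$F(\alpha^{*,K})\le Y^*+r. \tag{12}$$

On $\mathcal E_{c,K,N}$ there is, for each $\alpha$, a path on which the last term of (11) at time $t_*$ is at least $c\|\alpha^{*,K}-\alpha\|$. Evaluating (11) there and using (4) gives

$$F(\alpha)\ge Y^*-r+c\|\alpha^{*,K}-\alpha\|. \tag{13}$$

On this event the continuous function $F$ thus tends to infinity with $\|\alpha\|$, and so it attains its minimum. Since $F(\alpha^{K,N})\le F(\alpha^{*,K})$, inequalities (12) and (13) yield

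$$c\|\alpha^{*,K}-\alpha^{K,N}\|\le2r .$$

By a union bound over the paths and (10), the probability in (6) is therefore at most

$$\mathbb P\Big(r\ge\frac{c\varepsilon}2\Big)\le N\,\mathbb P\Big(\max_t|R_t|\ge\frac{c\varepsilon}2\Big)\le2^p\eta\,\frac{NK^{-\rho}}{(c\varepsilon)^p}.\qquad\blacksquare$$

## C Proof of Theorem 2.3

As in [2], we use Maehara's device of shrinking the caps [8] and Robbins' computation of the mean uncovered area [10]. The simplification lies in the area of a cap, where a standard scaling inequality replaces the Gamma function estimates.

Put $d=K-1$, and let $\sigma$ be the uniform probability measure on $\mathsf S^{d}$. A cap of radius $\delta\le\pi/2$ has measure $v(\delta)=C_d\int_0^\delta\sin^{d-1}\varphi\,d\varphi$, where $C_d$ is a normalising constant. Let $\theta=2\delta/\pi$. By concavity, $\sin(\theta\varphi)\ge\theta\sin\varphi$ on $[0,\pi/2]$, and hence

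$$v(\delta)=C_d\,\theta\int_0^{\pi/2}\sin^{d-1}(\theta\varphi)\,d\varphi\ge\theta^dv(\pi/2)=\frac12\Big(\frac{2\delta}\pi\Big)^d.$$

Let $U$ be the event in (8). If $z$ lies in no $S^{(n)}$, the triangle inequality shows that the cap of radius $\delta$ about $z$ meets no $S^{\delta,(n)}$. Fubini's theorem and independence then give

$$v(\delta)\,\mathbb P(U)\le\mathbb E\,\sigma\Big(\mathsf S^d\setminus\bigcup_{n=1}^NS^{\delta,(n)}\Big)=\int\mathbb P(u\notin S^\delta)^N\,\sigma(du)\le(1-\pi_0+\pi_1\delta)^N.$$

Choose $\delta=\dfrac{(1-\pi_0)d}{\pi_1(N-d)}$, which lies in $(0,\pi/2]$ by (7). The last two displays yield

$$\mathbb P(U)\le2(1-\pi_0)^{N-d}\Big(\frac{\pi\pi_1N}{2d}\Big)^d\Big(1+\frac d{N-d}\Big)^{N-d}.$$

The last factor is at most $e^d$, and (8) follows. $\blacksquare$
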